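# Rethinking the Pseudo-Contractivity of Gradient Step Denoisers: A Proof by Sliding a Chord

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zeng, Deng and Wang showed that the gradient step (GS) denoiser of an $L$-smooth input convex neural network (ICNN) is $\frac{L-2}{L}$-strictly pseudo-contractive. Their proof passes through three auxiliary operator classes and quotes the Baillon–Haddad theorem, which contains the analytic difficulty. In this work, we prove the result from first principles, with the same hypotheses and constant. We slide one chord along the graph of the potential, and the triangle inequality shows that its rise cannot decrease. The argument needs no descent lemma, integral, conjugate function or second derivative. It also gives a short proof of the Baillon–Haddad theorem itself. As a consequence, we recover the objective rate of RED-PRO with this denoiser.

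## 1 Introduction

Strictly pseudo-contractive operators extend the class of nonexpansive operators while still allowing convergent fixed-point iterations [6]. Given $d<1$, an operator $T:\mathbb R^n\to\mathbb R^n$ is called $d$-strictly pseudo-contractive ($d$-SPC) if, for all $\mathbf x,\mathbf y$,

$$\|T(\mathbf x)-T(\mathbf y)\|^2\le\|\mathbf x-\mathbf y\|^2+d\,\|(\mathbf x-T(\mathbf x))-(\mathbf y-T(\mathbf y))\|^2. \tag{1}$$

Conditions of this kind support the convergence theory of denoiser-based image restoration, including regularization by denoising via fixed-point projection (RED-PRO) [9]. The main result of Zhang et al. [17, Proposition 4.1] is that an architecture can enforce (1): if $\psi_\theta$ is an $L$-smooth ICNN, then $I-\nabla\psi_\theta$ is $\frac{L-2}{L}$-SPC.

Their proof rests on the Baillon–Haddad theorem [2], which states that every convex $L$-smooth function $\psi$ satisfies

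$$\langle\nabla\psi(\mathbf x)-\nabla\psi(\mathbf y),\mathbf x-\mathbf y\rangle\ge\frac1L\|\nabla\psi(\mathbf x)-\nabla\psi(\mathbf y)\|^2. \tag{2}$$

Expanding a square shows that (2) is equivalent to the desired conclusion. Removing the auxiliary operator classes is therefore easy, and a real simplification has to simplify the proof of (2). **We obtain (2) from the sign of a single directional derivative.** The contributions of this work are the following:

1. **A direct proof.** We prove the full result of Zhang et al. in Proposition 4.1, without assuming (2) or any of their lemmas. Section 5 compares the argument with the shortest earlier proof we know.
2. **The objective rate.** We deduce their rate for RED-PRO in Theorem 4.3. Both of its parts follow from one estimate at one index.

## 2 Related works

### 2.1 GS denoisers and RED-PRO

Amos et al. [1] introduced ICNNs, together with the induction that proves their convexity. Cohen et al. [8] and Hurault et al. [12] proposed GS denoisers. Zhang et al. [17] derived the SPC property from (2) through equivalences among cocoercive, relaxed firmly nonexpansive and conically averaged operators. Benfenati [5, Lemma 2.3] treated the firmly nonexpansive regime, again starting from (2). The direct expansion of the square is standard; see Dossal et al. [10, Proposition 4]. Objective rates for a closely related bi-level method were obtained by Merchav and Sabach [13].

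### 2.2 Proofs of the Baillon–Haddad theorem

Baillon and Haddad [2] deduced (2) from a result on cyclically monotone operators. The usual elementary proof appears in Nesterov [14, Theorem 2.1.5] and Beck [4]. Compact versions are given by Garrigos and Gower [11, Lemmas 2.25 and 2.29] and Dossal et al. [10, Lemmas 1 and 2]. It first establishes the descent lemma by integration,

$$\psi(\mathbf p)\le\psi(\mathbf x)+\langle\nabla\psi(\mathbf x),\mathbf p-\mathbf x\rangle+\frac L2\|\mathbf p-\mathbf x\|^2. \tag{3}$$

Combining (3) with convexity and optimizing over $\mathbf p$ gives

$$\psi(\mathbf x)\ge\psi(\mathbf y)+\langle\nabla\psi(\mathbf y),\mathbf x-\mathbf y\rangle+\frac1{2L}\|\nabla\psi(\mathbf x)-\nabla\psi(\mathbf y)\|^2. \tag{4}$$

One then exchanges $\mathbf x$ and $\mathbf y$ and adds the two inequalities.

Bauschke and Combettes [3] gave a proof through conjugates and Moreau envelopes, and a Hessian proof for $C^2$ functions. Byrne [7] gave an elementary proof of a generalization. Pérez-Aros and Vilches [15] extended (2) to open convex domains. Wachsmuth and Wachsmuth [16] simplified that extension by adding quadratic Taylor estimates at the vertices of a parallelogram.

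The closest predecessors of our argument are the textbook proof and its four-point form in the proof of [16, Lemma 3.4]. We use the same four points and the same two tangent inequalities. The new step is the comparison of the four function values without (3) or (4), which we have not seen elsewhere.

## 3 Preliminaries

We first fix the two hypotheses on the potential.

**Definition 3.1.** Let $L>0$. A function $\psi:\mathbb R^n\to\mathbb R$ is $L$-smooth if it is differentiable and $\nabla\psi$ is $L$-Lipschitz.

**Definition 3.2** ([1, 17]). An ICNN is a function $\psi_\theta(\mathbf x)=\mathbf w^\top\mathbf z_K+b$ with layers

$$\mathbf z_1=\phi(\mathbf H_1\mathbf x+\mathbf b_1),\qquad \mathbf z_k=\phi(\mathbf W_k\mathbf z_{k-1}+\mathbf H_k\mathbf x+\mathbf b_k),\quad 2\le k\le K.$$

Here $\mathbf w$ and the $\mathbf W_k$ have non-negative entries. The activation $\phi$ acts entrywise and is convex, non-decreasing and continuously differentiable.

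We use two facts from calculus. First, a function with non-negative derivative on an interval is non-decreasing. Second, a differentiable convex function lies above its tangent planes:

$$\psi(\mathbf q)-\psi(\mathbf p)\ge\langle\nabla\psi(\mathbf p),\mathbf q-\mathbf p\rangle. \tag{5}$$

Indeed, convexity gives $\psi(\mathbf q)-\psi(\mathbf p)\ge t^{-1}\big[\psi(\mathbf p+t(\mathbf q-\mathbf p))-\psi(\mathbf p)\big]$ for $0<t\le1$, and we let $t\to0$.

## 4 The SPC property from first principles

### 4.1 One chord is enough

For a fixed vector $\mathbf h$, the increment $\psi(\mathbf p+\mathbf h)-\psi(\mathbf p)$ is the rise of a chord of the graph of $\psi$. We slide this chord from the position where it starts above $\mathbf y$ to the position where it ends above $\mathbf x$.

**Proposition 4.1** ([17, Proposition 4.1]). *If the ICNN $\psi_\theta$ is $L$-smooth, then $T_\theta=I-\nabla\psi_\theta$ is $\frac{L-2}{L}$-SPC.*

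*Proof.* Convexity is preserved by non-negative combinations, by adding affine functions, and by applying a convex non-decreasing function. By induction on the layers, $\psi=\psi_\theta$ is convex.

Fix $\mathbf x,\mathbf y$ and put

$$\mathbf v=\nabla\psi(\mathbf x)-\nabla\psi(\mathbf y),\qquad \mathbf h=\mathbf x-\mathbf y-\frac{\mathbf v}{L},\qquad G(\mathbf p)=\psi(\mathbf p+\mathbf h)-\psi(\mathbf p).$$

For $\mathbf p$ on the segment from $\mathbf y$ to $\mathbf x-\mathbf h=\mathbf y+\mathbf v/L$, the distances to the two endpoints add up to $\|\mathbf v\|/L$. Hence

$$\begin{aligned}\|\nabla G(\mathbf p)-\mathbf v\|&\le\|\nabla\psi(\mathbf p+\mathbf h)-\nabla\psi(\mathbf x)\|+\|\nabla\psi(\mathbf p)-\nabla\psi(\mathbf y)\|\\&\le L\|\mathbf p-(\mathbf x-\mathbf h)\|+L\|\mathbf p-\mathbf y\|=\|\mathbf v\|.\end{aligned} \tag{6}$$

By Cauchy–Schwarz, $\langle\nabla G(\mathbf p),\mathbf v\rangle\ge0$, so $G$ is non-decreasing along the segment. Using (5) at $\mathbf y$ and at $\mathbf x$, we get

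$$\langle\nabla\psi(\mathbf y),\mathbf h\rangle\le G(\mathbf y)\le G(\mathbf x-\mathbf h)\le\langle\nabla\psi(\mathbf x),\mathbf h\rangle. \tag{7}$$

Thus $\langle\mathbf v,\mathbf h\rangle\ge0$, that is, $\langle\mathbf v,\mathbf x-\mathbf y\rangle\ge\|\mathbf v\|^2/L$. Therefore

$$\|T_\theta(\mathbf x)-T_\theta(\mathbf y)\|^2=\|\mathbf x-\mathbf y-\mathbf v\|^2\le\|\mathbf x-\mathbf y\|^2+\Big(1-\frac2L\Big)\|\mathbf v\|^2.$$

Since $I-T_\theta=\nabla\psi$, this is (1) with $d=\frac{L-2}{L}$. $\square$

*Remark 4.2.* The network enters only through its convexity. The same lines prove (2), and the SPC property, for every convex $L$-smooth function on a real Hilbert space. The constant is optimal even for one neuron. The ICNN $\psi(x)=\frac L2\max\{x,0\}^2$ has $T(x)=(1-L)x$ for $x>0$, so (1) forces $(1-L)^2\le1+dL^2$, that is, $d\ge\frac{L-2}{L}$.

### 4.2 The objective rate of RED-PRO

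RED-PRO [9] minimizes a data fidelity $f$ over the fixed-point set $\operatorname{Fix}(T_\theta)$. Let $f:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, and let $T_\theta$ be as in Proposition 4.1. Starting from $\mathbf x^0$, the iteration of [17, Algorithm 1] is

$$\mathbf y^k=\mathbf x^{k-1}-w\nabla\psi_\theta(\mathbf x^{k-1}),\qquad \mathbf x^k=\mathbf y^k-\mu_k\nabla f(\mathbf y^k),\qquad \mu_k=\frac{c}{(1+k)^\alpha}. \tag{8}$$

Here $0<w<2/L$ and $c>0$. The step-size conditions $\mu_k\to0$ and $\sum_k\mu_k=\infty$ of [17] amount to $0<\alpha\le1$. The proof of the following result is given in Appendix A.

**Theorem 4.3** (cf. [17, Theorem 4.6]). *Suppose that the sequence $\{\mathbf x^k\}$ in (8) is bounded, and let $\mathbf x'\in\operatorname{Fix}(T_\theta)$. There are $D_1,D_2>0$ such that, for every $k\ge1$, some index $j$ with $k\le j<2k$ satisfies*

$$f(\mathbf y^j)-f(\mathbf x')\le\langle\nabla f(\mathbf y^j),\mathbf y^j-\mathbf x'\rangle\le\frac{D_1^2}{ck^{1-\alpha}}+\frac{cD_2^2}{k^\alpha}.$$

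*Remark 4.4.* Taking $\mathbf x'$ to be a solution of the RED-PRO problem and minimizing over $k\le j\le2k$ gives both parts of [17, Theorem 4.6]. The convergence of the iterates, which [17, Theorem 4.5] quotes from earlier work, is neither used nor reproved here.

## 5 Comparison with earlier proofs

Table 1 lists what each route to Proposition 4.1 requires beyond the convexity of the network and elementary facts such as those of Section 3.

Table 1: Ingredients of the proofs of the SPC property.

| Route | Ingredients |
|---|---|
| Zhang et al. [17] | A proof of (2), followed by two propositions on operator classes |
| Conjugates [3] | Biconjugation, Moreau's decomposition, firm nonexpansiveness of proximal maps |
| Hessians [3] | The norm of a symmetric operator, the mean value inequality, and an added smoothing step because $\phi$ is only $C^1$ |
| Parallelogram [16] | An integrated Taylor bound used four times, and the parallelogram identity |
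| Textbook [10, 11, 14] | The integrated bound (3), optimization to reach (4), then exchange and addition |
| Ours | The triangle inequality (6) |

The textbook route is the shortest of the earlier ones, so we explain what is saved relative to it. It estimates $\psi$ separately on the segments from $\mathbf y$ to $\mathbf y+\mathbf v/L$ and from $\mathbf x$ to $\mathbf x-\mathbf v/L$. On each segment, the bound on the gradient error grows linearly, and integrating it produces the factor $\frac12$ in (3). That factor matters: replacing the error by its maximum yields only $d=1-\frac1L$.

In our proof, one end of the chord moves away from $\mathbf y$ at exactly the speed at which the other end approaches $\mathbf x$. The two error bounds therefore have a constant sum, and the pointwise estimate (6) already gives the optimal constant. There is nothing to integrate, no quadratic remainder, and no need to exchange $\mathbf x$ and $\mathbf y$. The textbook route does produce the useful inequality (4) along the way, but the SPC property does not require it.

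## 6 Conclusion

We proved that the GS denoiser of an $L$-smooth ICNN is $\frac{L-2}{L}$-SPC by showing that one increment of the potential is monotone along one segment. Displays (6) and (7) contain the whole analytic argument, including the part usually delegated to the Baillon–Haddad theorem. The objective rate of RED-PRO then follows from nonexpansiveness alone.

## References

[1] B. Amos, L. Xu, and J. Z. Kolter. Input convex neural networks. In *International Conference on Machine Learning*, pages 146–155, 2017.

[2] J.-B. Baillon and G. Haddad. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel Journal of Mathematics*, 26:137–150, 1977.

[3] H. H. Bauschke and P. L. Combettes. The Baillon–Haddad theorem revisited. *Journal of Convex Analysis*, 17:781–787, 2010.

[4] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[5] A. Benfenati. A relaxed gradient step denoiser for splitting methods in Poisson inverse problems. arXiv:2607.26864, 2026.

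[6] F. E. Browder and W. V. Petryshyn. Construction of fixed points of nonlinear mappings in Hilbert space. *Journal of Mathematical Analysis and Applications*, 20:197–228, 1967.

[7] C. L. Byrne. On a generalized Baillon–Haddad theorem for convex functions on Hilbert space. *Journal of Convex Analysis*, 22:963–967, 2015. (Cited from its abstract.)

[8] R. Cohen, Y. Blau, D. Freedman, and E. Rivlin. It has potential: Gradient-driven denoisers for convergent solutions to inverse problems. In *Advances in Neural Information Processing Systems*, volume 34, pages 18152–18164, 2021.

[9] R. Cohen, M. Elad, and P. Milanfar. Regularization by denoising via fixed-point projection (RED-PRO). *SIAM Journal on Imaging Sciences*, 14:1374–1406, 2021.

[10] C. Dossal, S. Hurault, and N. Papadakis. Optimization with first order algorithms. arXiv:2410.19506, 2024.

[11] G. Garrigos and R. M. Gower. Handbook of convergence theorems for (stochastic) gradient methods. arXiv:2301.11235, 2023.

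[12] S. Hurault, A. Leclaire, and N. Papadakis. Gradient step denoiser for convergent plug-and-play. In *International Conference on Learning Representations*, 2022.

[13] R. Merchav and S. Sabach. Convex bi-level optimization problems with non-smooth outer objective function. arXiv:2307.08245, 2023.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] P. Pérez-Aros and E. Vilches. An enhanced Baillon–Haddad theorem for convex functions defined on convex sets. *Applied Mathematics & Optimization*, 83:2241–2252, 2021.

[16] D. Wachsmuth and G. Wachsmuth. A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces. *Journal of Convex Analysis*, 30:1319–1328, 2023. Numbering follows arXiv:2204.00282.

[17] S. Zhang, Y. Zeng, K. Deng, and H. Wang. Rethinking gradient step denoiser: Towards truly pseudo-contractive operator. In *Advances in Neural Information Processing Systems*, 2025.

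## A The proof of Theorem 4.3

We use the standard one-step estimate for gradient methods, as in [17], but apply it at a single index.

*Proof.* The function $w\psi_\theta$ is a $wL$-smooth ICNN and $wL<2$, so Proposition 4.1 shows that $I-w\nabla\psi_\theta$ is nonexpansive. This operator fixes $\mathbf x'$, and hence $\|\mathbf y^j-\mathbf x'\|\le\|\mathbf x^{j-1}-\mathbf x'\|$. In particular, $\{\mathbf y^j\}$ is bounded. Choose $D_1,D_2>0$ such that $a_j:=\|\mathbf x^j-\mathbf x'\|^2\le D_1^2$ for $j\ge0$ and $\|\nabla f(\mathbf y^j)\|\le D_2$ for $j\ge1$. Expanding $a_j$ with (8) gives

$$a_j\le a_{j-1}-2\mu_j\langle\nabla f(\mathbf y^j),\mathbf y^j-\mathbf x'\rangle+\mu_j^2D_2^2. \tag{9}$$

The $k$ differences $a_{j-1}-a_j$ with $k\le j<2k$ sum to at most $D_1^2$, so one of them is at most $D_1^2/k$. For this $j$, (5) and (9) yield

$$f(\mathbf y^j)-f(\mathbf x')\le\langle\nabla f(\mathbf y^j),\mathbf y^j-\mathbf x'\rangle\le\frac{D_1^2}{2k\mu_j}+\frac{\mu_jD_2^2}{2}.$$

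Finally, $2k\mu_j\ge c(2k)^{1-\alpha}\ge ck^{1-\alpha}$ and $\mu_j\le ck^{-\alpha}$, which gives the stated bound. $\square$
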